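# Robustness Under White-Box Attacks: Is Low Bias Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a learner under an adversarial perturbation splits into bias and variance, provided that the perturbation does not depend on the training set. White-box attacks do depend on it. We ask what the two terms nevertheless imply about white-box robustness. For the mean squared error (MSE), low bias is enough. In any distribution-free problem, a learner with worst-case adversarial bias $B$ from $n$ samples can be bagged into one with white-box risk at most $(1+256n^2/m)B$ from $m$ samples. No assumption on its variance, its hypothesis class or the perturbation sets is needed. If the variance is at most $V$, then $O(n\log(2+V/B))$ samples already give risk $O(B)$. Both overheads are optimal up to constants. Our algorithm resamples with heavy-tailed random weights, and we prove that ordinary bagging does not have this guarantee. For the cross-entropy loss the answer is the opposite: one sample can give arbitrarily small bias on an unlearnable problem.

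## 1 Introduction

Small input perturbations can make accurate models fail [1]. The standard attacks are white-box, meaning that they are computed from the trained model [2].

Aboutalebi *et al.* [3] asked whether this vulnerability is a matter of bias or of variance. They extended the classical decompositions of the MSE [4] and the cross-entropy [5] to inputs $x+\beta(x)$. Yu *et al.* [6] later found that bias dominates the test risk of adversarially trained networks. The derivation in [3] holds $\beta(x)$ fixed while averaging over training sets, whereas its experiments attack each trained network separately. The difference is real. Robust empirical risk minimization can have vanishing loss under every fixed perturbation and yet constant white-box risk [7, 8].

Bagging [9] is known to bridge this gap. Montasser [8] and, independently, Hanneke and Shaeiri [10] used it to learn VC classes robustly at the optimal rate. Montasser's argument converts a bound on the *whole* loss under fixed perturbations, bias plus variance, into a white-box bound. Soloff *et al.* [11] proved that bagging stabilizes arbitrary algorithms, with bounds that scale with the range of the outputs. Derumigny and Schmidt-Hieber [12] showed that low bias forces high variance in several specific models. None of these results draws a risk guarantee from the bias alone.

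We therefore ask the following question, which to our knowledge is new. *Suppose that no attack can move a learner's mean prediction far from the truth, although each trained model may be arbitrarily bad. Can we build one model that resists white-box attacks, and from how much data?* Our contributions are:

- For the MSE, we give a black-box conversion in which the variance is discounted exponentially in $m/n$. It disappears entirely once $m$ is of order $n^2$.
- We show that the bound is optimal up to a constant factor, for all sample sizes and all discounts.
- We prove that uniform bagging, with or without replacement, does not achieve it.
- For the cross-entropy, we show that no discount is possible in general, and we find the optimal overhead for bounded logits.

The leave-one-out step follows [8]. Our interpolation nodes are adapted from Špalek's dual polynomial for OR [13], which extends ideas of Buhrman and Szegedy and reproves the quadratic bound of Nisan and Szegedy [14]. Random resampling weights go back to Rubin [15]. The new step is to turn the dual polynomial into the law of the weights.

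## 2 Methodology

### 2.1 Notation

An example is $\xi=(x,y)$ with $y\in\mathbb R^c$, and $\|\cdot\|$ is the Euclidean norm. The attacker may replace $x$ by any point $z$ of an arbitrary non-empty set $\mathcal U(x)$.

A learner $A$ of size $n$ maps a training set $\mathcal D$ of $n$ examples, and possibly a random seed, to a predictor $\hat f_{\mathcal D}$. For $\mathcal D\sim P^n$, write
$$\bar f_P(z)=\mathbb E\hat f_{\mathcal D}(z),\qquad v_P(z)=\mathbb E\|\hat f_{\mathcal D}(z)-\bar f_P(z)\|^2 .$$
We assume that the means exist and that all suprema are measurable. For $\lambda\in[0,1]$, with the convention $0\cdot\infty=0$, define
$$h_P(y,z)=\|y-\bar f_P(z)\|^2+\lambda v_P(z),\qquad L_\lambda(A,P)=\mathbb E_{(x,y)\sim P}\sup_{z\in\mathcal U(x)}h_P(y,z).$$

Thus $L_1$ is the loss decomposed in [3], under the worst perturbation that does not depend on $\mathcal D$ or the seed. The **adversarial bias** is $B=L_0$. If labels are noisy, $B$ includes the noise, and the attacker sees $y$. The **adversarial variance** is $V=\mathbb E_x\sup_{z\in\mathcal U(x)} v_P(z)$, so $L_\lambda\le B+\lambda V$. The **white-box risk** is
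$$R(A,P)=\mathbb E_{\mathcal D}\,\mathbb E_{(x,y)\sim P}\sup_{z\in\mathcal U(x)}\|y-\hat f_{\mathcal D}(z)\|^2 .$$
Always $B\le L_1\le R$.

A **distribution-free problem** is specified by a collection of admissible sets of examples. Its family $\mathcal P$ consists of all distributions concentrated on one admissible set. Graphs of target functions give noiseless learning, tubes around them give bounded noise, and the whole space gives agnostic learning. Taking infima over learners of size $n$, put
$$B_n^*=\inf_A\sup_{P\in\mathcal P}B(A,P),\qquad R_n^*=\inf_A\sup_{P\in\mathcal P}R(A,P).$$

### 2.2 Case I: Regression with MSE Loss

Let $P_m$ be the empirical distribution of $m$ samples. Uniform bagging, denoted $A_m^{\rm unif}$, returns $\bar f_{P_m}$. The argument of [8], given there for the 0–1 loss, yields the following.

**Theorem 1** (after [8]). $R(A_m^{\rm unif},P)\le(1+1/m)^n\,\mathbb E\,L_1(A,P_{m+1})$.

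Here the variance counts in full. Our main result discounts it by any factor $\lambda$, including zero. Set
$$r=\min\{n,\ 1+\lfloor\log(1/\lambda)\rfloor\},\qquad\text{with } r=n \text{ if }\lambda=0 .\tag{1}$$
Let $A_m^{\rm SW}$ be the bagged learner of Algorithm 1 (Section 2.4).

**Theorem 2.** For every learner $A$ of size $n$, every $m\ge1$, every $\lambda\in[0,1]$ and every distribution $P$,
$$R(A_m^{\rm SW},P)\le\Big(1+\frac{256\,nr}{m}\Big)\,\mathbb E\,L_\lambda(A,\hat P).\tag{2}$$
Here $\hat P$ is a randomly weighted empirical distribution of $m+1$ samples from $P$, with weights independent of the samples. In particular, in every distribution-free problem,
$$\sup_{P\in\mathcal P}R(A_m^{\rm SW},P)\le\Big(1+\frac{256\,nr}{m}\Big)\sup_{P\in\mathcal P}L_\lambda(A,P).\tag{3}$$

All theorems are proved in Section 6. The idea here is to add the test example to the resampling distribution with mass $t$. The mean prediction at any attack point is then a polynomial in $t$. The bias controls it for $t>0$, while the white-box risk concerns $t=0$. We draw each weight so that the mass visits good extrapolation nodes with the right frequencies.

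**Corollary I.** In every distribution-free problem, $\tfrac12R^*_{256n^2}\le B_n^*\le R_n^*$. Hence the minimax white-box risk tends to zero if and only if the minimax adversarial bias does.

**Corollary II.** For every learner of size $n$ and every integer $j\ge1$,
$$\sup_{P\in\mathcal P}\big(B+e^{1-j}V\big)\ge\tfrac12R^*_{256nj}.$$

**Corollary III.** For a class $\mathcal F$, let $\mathrm{OPT}(P)=\inf_{f\in\mathcal F}\mathbb E\sup_{z\in\mathcal U(x)}\|y-f(z)\|^2$. Suppose that $B(A,Q)\le\mathrm{OPT}(Q)+\varepsilon$ for all finitely supported $Q$. Then, with $\lambda=0$ and for every $P$,
$$R(A_m^{\rm SW},P)\le(1+256n^2/m)(\mathrm{OPT}(P)+\varepsilon).$$

The first two corollaries follow from (3) with $\lambda=0$ and $\lambda=e^{1-j}$. The third follows from (2), because $\mathbb E\hat P=P$ gives $\mathbb E\,\mathrm{OPT}(\hat P)\le\mathrm{OPT}(P)$.

No method, bagging or otherwise, improves (3) by more than a constant factor.

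**Theorem 3.** For all $n$ and $\lambda$, there are a distribution-free problem and a learner of size $n$ such that
$$\sup_{P\in\mathcal P}L_\lambda(A,P)\le\frac{15}{nr},\qquad R_m^*\ge\frac1{4m}\quad\text{for all }m\ge1 .$$
Consequently, the smallest $K$ for which $R_m^*\le K\sup_PL_\lambda(A,P)$ holds for all problems and all learners of size $n$ satisfies
$$\max\Big\{1,\frac{nr}{60m}\Big\}\le K\le1+\frac{256nr}{m}.$$

### 2.3 Case II: Classification with Cross-Entropy Loss

Now $y$ is one of $c$ classes. The learner outputs logits $\hat g_{\mathcal D}(z)$ with mean $\bar g_P(z)$, and the loss is $\ell(g,y)=\log\sum_je^{g_j-g_y}$.

The central prediction $\pi^*$ of [3, 5] is the softmax of $\bar g_P$. The pointwise bias is therefore $\ell(\bar g_P(z),y)$, and the pointwise variance is
$$\mathbb E\,D_{KL}(\pi^*\|\hat\pi)=\mathbb E\,\ell(\hat g_{\mathcal D}(z),y)-\ell(\bar g_P(z),y),$$
where $\hat\pi$ is the softmax of $\hat g_{\mathcal D}$. We define $B$, $V$, $R$ and $R_m^*$ from these quantities as before.

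**Theorem 4.** For the cross-entropy loss:

(a) There is a two-class distribution-free problem with $R_m^*\ge\log2$ for all $m$. On it, for every $\varepsilon>0$, some learner of size one has $B\le\varepsilon$ and $V\le\log2$ for all $P\in\mathcal P$.

(b) In any distribution-free problem, let $A$ have size $n$ and logits in $[0,M]$. Then a weighted bagging of its logits from $m$ samples has worst-case white-box risk at most $(1+6Mn/m)\sup_PB(A,P)$.

(c) If $e^{M/2}\ge Mn$, there are a problem and a learner as in (b) with $\sup_PB\le2/(Mn)$ and $R_m^*\ge(\log2)/(4m)$ for all $m$.

**Corollary.** For the cross-entropy, a universal inequality $R_m^*\le K\sup_P(B+\lambda V)$ requires $K\lambda\ge1$, however large $m$ is.

This follows by letting $\varepsilon\to0$ in (a).

### 2.4 Square-Weight Bagging

> **Algorithm 1: Square-weight (SW) bagging**
>
> **Data:** examples $\xi_1,\dots,\xi_m$.
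> **Input:** a learner $A$ of size $n$, and $\lambda\in[0,1]$.
>
> 1. Take $r$ from (1) and set $H=8+m/(8nr)$.
> 2. Set $w_0=1$ and $b_0=1+3/H$. For $1\le j\le r$, set $w_j=Hj^2$ and $b_j=3/w_j$.
> 3. Let $\mu$ be the probability distribution with $\mu(w_j)\propto b_j/w_j$ for $0\le j\le r$.
> 4. Let $W_1=64nr+1$, and let $W_2,\dots,W_m$ be independent with law $\mu$. Put $S=\sum_{i\le m}W_i$ and $Q=S^{-1}\sum_{i\le m}W_i\delta_{\xi_i}$.
> 5. **Return** $f^{\rm SW}=\mathbb E_W[S^{-1}\bar f_Q]\big/\mathbb E_W[S^{-1}]$.

The output is an average of models trained by $A$ on resamples of the data. The law of the resampled indices depends only on $n$, $m$ and $r$. In each bag, most examples have weight one, and a fraction of order $H^{-2}j^{-4}$ have weight $Hj^2$. The fixed weight $W_1$ keeps $S$ large when $m$ is small.

These weights cannot be replaced by uniform ones.

**Theorem 5.** For the MSE, every integer $C\ge1$, every $\varepsilon>0$ and all large $n$, there are a distribution-free problem and a learner of size $n$ with $\sup_PB(A,P)\le\varepsilon$ and the following property. Uniform bagging from $m=Cn^2$ samples, with or without replacement, has white-box risk at least $1/4$ for some $P\in\mathcal P$.

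On the same learner and distribution, Algorithm 1 has risk at most $(1+256/C)\varepsilon$.

## 3 Examples & Discussion

### 3.1 What More Data Buys

Suppose that $256jn$ samples are available. Averaging models trained on disjoint parts multiplies the variance by $1/(256j)$, and this guarantee concerns fixed perturbations only. At the price of a factor two in the bound, Algorithm 1 multiplies the variance by $e^{1-j}$ and handles white-box attacks. For $j\ge n$ it removes the variance.

Read in the other direction, Theorem 2 turns every distribution-free minimax lower bound into a lower bound on bias. Suppose that $R_m^*\gtrsim m^{-\alpha}$. By Corollary I, every learner has worst-case adversarial bias $\gtrsim n^{-2\alpha}$. If its variance is at most polynomial in $n$, then Corollary II, with $j$ a large multiple of $\log n$, gives bias $\gtrsim(n\log n)^{-\alpha}$. Taking $\mathcal U(x)=\{x\}$ gives the same conclusions for ordinary learning.

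### 3.2 Limitations

The bias must be controlled on reweighted samples, and not only at the true distribution. For example, let $x$ be uniform on $k$ known points with disjoint perturbation sets and unknown labels $\pm1$. The size-one learner that predicts $ky_1$ on $\mathcal U(x_1)$, and zero elsewhere, has zero bias. Yet every learner of size $m$ has worst-case risk at least $(1-1/k)^m$.

Our results are statistical. Algorithm 1 averages over all bags, and we do not bound the number of fits needed to approximate it. We have not optimized the constants or run experiments.

## 4 Conclusion

For the MSE, adversarial bias alone decides whether a distribution-free problem can be learned against white-box attacks. Variance affects the required sample size by a factor of at most order $\min\{n,\log(2+V/B)\}$, and this order is attained. For the cross-entropy, large logits can place almost all the loss of an unlearnable problem in the variance term. The answer to "bias or variance?" therefore depends on which decomposition is used.

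## 5 Broader Impact

Bias and variance are used to diagnose failures of robustness. Theorem 4 shows that a small cross-entropy bias is not evidence of attainable robustness unless the logits are also controlled. Our positive guarantees hold in expectation and do not certify individual predictions.

## 6 Theorems and Derivations

**Proof of Theorem 1:**
Let $\xi_{m+1}=(x,y)$ be the test example. A resample of size $n$ from $P_{m+1}$ omits index $m+1$ with probability $(1+1/m)^{-n}$, and is then a resample from $P_m$. By Jensen's inequality,
$$\|y-\bar f_{P_m}(z)\|^2\le(1+1/m)^n\,\mathbb E_{\mathcal D\sim P_{m+1}^n}\|y-\hat f_{\mathcal D}(z)\|^2 .$$
Take the supremum over $z$ and use the exchangeability of the $m+1$ examples. ∎

Theorem 2 rests on the following lemma, in the notation of Algorithm 1.

**Lemma.** Fix a finitely supported distribution $Q$, an example $\xi=(x,y)$, a point $z$ and a number $S\ge8nrH$. Let $Q_w=(SQ+w\delta_\xi)/(S+w)$. Then
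$$\|y-\bar f_Q(z)\|\le\sum_{j=0}^rb_j\sqrt{\frac{S}{S+w_j}\,h_{Q_{w_j}}(y,z)} .$$

**Proof:**
*Step 1: a polynomial of degree $r$.* Generate each of $n$ samples from $Q_w$ by tossing a coin with heads probability $t=w/(S+w)$. Take $\xi$ on heads and a draw from $Q$ on tails. Let $N$ count the heads, and put $\Delta=\hat f_{\mathcal D}(z)-y$.

The vector $a_k=\mathbb E[\Delta\mid N=k]$ does not depend on $w>0$, and $a_0=\bar f_Q(z)-y$. Define
$$p(w)=\sum_{k=0}^r\binom nka_k\Big(\frac wS\Big)^k=\Big(1+\frac wS\Big)^n\,\mathbb E_w[\Delta\mathbf 1_{N\le r}].\tag{4}$$
Then $p$ has degree at most $r$ and $p(0)=a_0$.

*Step 2: the cost of truncation.* For $0<w\le Hr^2$, put $\rho(w)=ew/(8Hr^2)$, so that $\rho(w)\le e/8<1/e$. We claim that
$$\|\mathbb E_w[\Delta\mathbf 1_{N\le r}]\|^2\le(1+\rho(w))\,h_{Q_w}(y,z).\tag{5}$$
If $r=n$, the indicator equals one and (5) is immediate. Otherwise $\lambda>e^{-r}$ by (1). Since $nt\le w/(8rH)$,
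$$\tau:=\Pr(N>r)\le\binom n{r+1}t^{r+1}\le\Big(\frac{ent}{r+1}\Big)^{r+1}\le\rho(w)^{r+1}\le\lambda\rho(w).$$
Moreover,
$$\mathbb E[\Delta\mathbf 1_{N\le r}]=(1-\tau)\mathbb E\Delta-\mathbb E[(\Delta-\mathbb E\Delta)\mathbf 1_{N>r}].$$
Two applications of Cauchy–Schwarz bound the norm of this vector by
$$\|\mathbb E\Delta\|+\sqrt{\tau\,v_{Q_w}(z)}\le\sqrt{(1+\tau/\lambda)\,h_{Q_w}(y,z)} ,$$
which proves (5).

*Step 3: extrapolation.* Lagrange interpolation gives $p(0)=\sum_{j=0}^r\alpha_jp(w_j)$, where $\alpha_j=\prod_{i\ne j}w_i/(w_i-w_j)$. By (4) and (5), it suffices to show that
$$|\alpha_j|\,(1+w_j/S)^{n+1/2}\sqrt{1+\rho(w_j)}\le b_j .\tag{6}$$
Since $n+\frac12\le\frac32n$, we have $(1+w/S)^{n+1/2}\le\exp\big(3w/(16rH)\big)$.

For $j\ge1$,
$$|\alpha_j|=\frac1{Hj^2-1}\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac2{Hj^2-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}.$$
The last fraction equals $\prod_{i=1}^j\big(1-\frac j{r+i}\big)\le e^{-j^2/(2r)}$. It absorbs the factor $(1+w_j/S)^{n+1/2}\le e^{3j^2/(16r)}$. As $H\ge8$, the left side of (6) is at most
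$$\frac{16}{7Hj^2}\sqrt{1+e/8}\le\frac3{Hj^2}=b_j.$$

For $j=0$, we have $\alpha_0=\prod_{i=1}^r(1-1/(Hi^2))^{-1}$. Use $-\log(1-u)\le\frac87u$ for $0\le u\le\frac18$. The logarithm of the left side of (6) is then at most
$$\frac1H\Big(\frac87\cdot\frac{\pi^2}6+\frac3{16}+\frac e{16}\Big)\le\frac{2.25}H .$$
Finally, $e^{2.25u}\le1+3u$ on $[0,\frac18]$, by convexity and a check at the endpoints. This proves (6). ∎

**Proof of Theorem 2:**
Put $b=\sum_jb_j$ and $b'=\sum_jb_j/w_j\le b$. Then $b_j=b'w_j\mu(w_j)$, and $\mu$ has mean $b/b'$. In Algorithm 1 we always have
$$S\ge W_1+m-1=m+64nr=8nrH .$$

Let $\xi_{m+1}=(x,y)$ be the test example. Give it an independent weight $W_{m+1}\sim\mu$, and set
$$q_i=\frac{W_i}{S+W_{m+1}},\qquad\hat P=\sum_{i=1}^{m+1}q_i\delta_{\xi_i},\qquad\phi_i=\sup_{z\in\mathcal U(x_i)}h_{\hat P}(y_i,z).$$
Then $\hat P=Q_{W_{m+1}}$ and $L_\lambda(A,\hat P)=\sum_iq_i\phi_i$.

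Fix the examples and $W_1,\dots,W_m$. For every $z\in\mathcal U(x)$, the lemma and Cauchy–Schwarz give
$$\frac1S\|y-\bar f_Q(z)\|^2\le b\sum_{j=0}^r\frac{b_j}{S+w_j}\,h_{Q_{w_j}}(y,z)\le bb'\,\mathbb E_{W_{m+1}}[q_{m+1}\phi_{m+1}].$$
The right side does not depend on $z$. Now average over $W_2,\dots,W_m$. Convexity of the squared norm and the inequality $1/\mathbb E[S^{-1}]\le\mathbb ES$ give
$$\sup_{z\in\mathcal U(x)}\|y-f^{\rm SW}(z)\|^2\le bb'\,\mathbb E[S]\;\mathbb E_W[q_{m+1}\phi_{m+1}].\tag{7}$$

Next take the expectation over the examples. The $m$ pairs $(W_i,\xi_i)$ with $2\le i\le m+1$ are i.i.d., and $\hat P$ is symmetric in them. Hence
$$\mathbb E[q_{m+1}\phi_{m+1}]=\frac1m\,\mathbb E\sum_{i=2}^{m+1}q_i\phi_i\le\frac1m\,\mathbb E\,L_\lambda(A,\hat P).\tag{8}$$

It remains to bound the constant. We have $b\le1+(3+\pi^2/2)/H\le1+8/H$, so $b^2\le1+24/H$. Therefore
$$bb'\,\mathbb ES=b\big(b'W_1+(m-1)b\big)\le b^2\cdot8nrH\le8nrH+192nr=m+256nr .$$
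With (7) and (8), this proves (2). If $P\in\mathcal P$, then $\hat P\in\mathcal P$ almost surely, which gives (3). ∎

For Theorems 3 and 5 we use the polynomial
$$F_k(u)=\frac1{2k+1}\sum_{j=0}^k(-1)^j\binom{2k+1}{2j+1}u^j(1-u)^{k-j}.$$
By de Moivre's formula, $F_k(\sin^2\theta)=\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta}$. Hence
$$F_k(0)=1,\qquad F_k(u)^2\le\min\Big\{1,\frac1{(2k+1)^2u}\Big\}\quad(0<u\le1).\tag{9}$$

**Proof of Theorem 3:**
We combine two standard devices: unbiased estimation of a Chebyshev polynomial [16], and the use of blocks to trade degree for coefficient size [17].

Let $\mathcal U(x)=[x-1,x+1]$. The admissible sets are $\{(0,0),(3,\sigma)\}$ for $\sigma=\pm1$. Write $t$ for the mass of $x=3$.

For the lower bound, take $t=1/(m+1)$ and a uniformly random $\sigma$. If $x=3$ is absent from the training set, any prediction there has expected loss at least one. Thus $R_m^*\ge t(1-t)^m\ge1/(4m)$.

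For the learner, let $k=\lfloor r/3\rfloor$, so that $k+1\le n$. Form $k+1$ disjoint blocks of $\kappa=\lfloor n/(k+1)\rfloor$ samples. Let $J$ count how many of the first $k$ blocks contain $x=3$. Let $I$ indicate that the last block does not contain it. Put
$$a=I\cdot\frac{(-1)^J\binom{2k+1}{2J+1}}{(2k+1)\binom kJ}.$$
Predict $\sigma(1-a)$ on $[2,4]$ and zero elsewhere. If $x=3$ is unseen then $a=1$, so $\sigma$ is not needed.

For $t\in\{0,1\}$ the loss is zero. Otherwise let $u=1-(1-t)^\kappa$. Then
$$\mathbb Ea=(1-u)F_k(u),\qquad\mathbb Ea^2\le\frac{(1-u)16^k}{(2k+1)^2}.$$
By (1), $\lambda16^k\le e^{1-r}e^{3k}\le e$. Also $u/(1-u)\ge\kappa t$. Using (9),
$$L_\lambda\le t\big[(\mathbb Ea)^2+\lambda\mathbb Ea^2\big]\le\frac{(1+e)\,t(1-u)}{(2k+1)^2u}\le\frac{1+e}{(2k+1)^2\kappa}\le\frac{15}{nr}.$$
The last step uses $\kappa\ge n/(2k+2)$ and $(2k+1)^2/(k+1)\ge2k+1\ge r/2$.

This gives $K\ge nr/(60m)$. For $K\ge1$, take a single input with arbitrary labels in $\{\pm1\}$. The zero predictor has $L_\lambda=1$, and $R_m^*=1$. The upper bound on $K$ is (3). ∎

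**Proof of Theorem 4:**
(a) Take inputs $3j$ for $j\ge1$, with $\mathcal U(x)=[x-1,x+1]$, and admit the graph of every binary labeling. Use the uniform distribution on $k$ inputs with independent uniform labels. Every learner of size $m$ then has average risk at least $(1-1/k)^m\log2$. Let $k\to\infty$.

Now consider the learner that, given $(3j,y)$, assigns logit $M_j=2^j/\varepsilon$ to class $y$ on $\mathcal U(3j)$ and sets all other logits to zero. Its loss never exceeds $\log2$, so $V\le\log2$. If input $3j$ has mass $p_j$, then
$$B=\sum_jp_j\log(1+e^{-p_jM_j})\le\sum_jp_je^{-p_jM_j}\le\sum_j\frac1{M_j}=\varepsilon .$$

(b) For $\gamma\ge1$ and $s\ge0$ we have $\log(1+\gamma s)\le\gamma\log(1+s)$. Hence
$$\ell(g,y)\le e^{2\|g-g'\|_\infty}\,\ell(g',y).$$
Give $\xi_1$ weight $2Mn$ and all other examples weight one. Let $Q$ and $\hat P$ be the weighted empirical distributions without and with the test example, and return $\bar g_Q$.

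Put $T=m+2Mn$. Samples of size $n$ from $Q$ and $\hat P$ can be coupled to agree except with probability $n/T$. So $\|\bar g_Q(z)-\bar g_{\hat P}(z)\|_\infty\le Mn/T\le\frac12$ for all $z$. Exchangeability, as in (8), gives
$$R\le e^{2Mn/T}\,\frac Tm\,\mathbb E\,B(A,\hat P)\le\frac{T+4Mn}m\sup_PB(A,P),$$
where we used $e^u\le1+2u$ on $[0,1]$.

(c) Use the two-input problem of Theorem 3, with a known class at $x=0$ and an unknown class at $x=3$. The same argument gives $R_m^*\ge(\log2)/(4m)$. Assign logit $M$ to the correct class wherever that class is known or has been observed, and zero otherwise. Since $1-(1-t)^n\ge\frac12\min\{1,nt\}$,
$$B\le e^{-M}+t\,e^{-M\min\{1,nt\}/2}\le\frac2{Mn}.\qquad\blacksquare$$

**Proof of Theorem 5:**
The attack will name the training set. The mean prediction will be large only when the sampling distribution is nearly uniform on that set. The test for uniformity imitates the quantum collision and uniformity algorithms [18, 19].

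*Construction.* Let $\mathcal X=\{3,6,\dots,6m^2\}$ and $\mathcal U(x)=[x-1,x+1]$. The only admissible set is $\mathcal X\times\{0\}$. For each $x\in\mathcal X$ and each $m$-element set $T\subset\mathcal X$, fix a point $z_{x,T}\in\mathcal U(x)$, with all these points distinct.

Fix $\eta\in(0,\frac14]$. Choose $k$ large in terms of $C$ and $\eta$, and then take $n$ large. Let $\nu=\lfloor n/4\rfloor$ and $G(u)=(1-mu)F_\nu(u)^2$. By (9) and $2\nu+1\ge n/3$,
$$G(0)=1,\qquad G(u)^2\le81C^2\,\omega(mu)\ \text{ on }[0,1],\qquad\text{where }\omega(s)=\min\{1,(1-s)^2\}.$$

Jackson's theorem [20, Ch. 7] states that an even, $\pi$-periodic, $\Lambda$-Lipschitz function of $\theta$ is uniformly within $c_0\Lambda/\nu$ of a polynomial of degree at most $\nu$ in $\sin^2\theta$, where $c_0$ is absolute. Apply it to the function that equals one for $\sin^2\theta\le k/m$, equals zero for $\sin^2\theta\ge(1+\eta)k/m$, and is linear in $|\sin\theta|$ in between. Here $\Lambda\le3\eta^{-1}n\sqrt{C/k}$, so the error is at most $\eta$ for large $k$. We obtain a polynomial $\psi$ of degree at most $\nu$ with
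$$|\psi|\le2\text{ on }[0,1],\qquad\psi\ge\tfrac34\text{ on }[0,\tfrac km],\qquad|\psi|\le\eta\text{ on }[(1+\eta)\tfrac km,1].$$

For a polynomial $g(u)=\sum_jg_ju^j$, a set $\Gamma$ and a block of $\deg g$ inputs $X_1,X_2,\dots$, define
$$\tilde g(\Gamma)=\sum_jg_j\mathbf 1\{X_1,\dots,X_j\in\Gamma\}.$$
This statistic has mean $g(P(\Gamma))$. It equals $g(0)$ if the block misses $\Gamma$.

The learner forms four disjoint blocks of sizes $2\nu+1$, $k$, $k$ and $\nu$, which fit within $n$ samples for large $n$. Let $\Gamma$ be the set of inputs in the third block. At $z_{x,T}$ the learner outputs
$$\tilde G(\{x\})\cdot\mathbf 1\{\text{second block}\subset T\}\cdot\tilde\psi(\Gamma),$$
computing $\tilde G$ on the first block and $\tilde\psi$ on the fourth. It outputs zero elsewhere. With $p_x$ the mass of $x$,
$$\bar f_P(z_{x,T})=G(p_x)\,P(T)^k\,\Psi,\qquad\Psi=\mathbb E\,\psi(P(\Gamma)).$$

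*The bias is small.* Put $s_x=mp_x$ and $\Omega=\sum_xp_x\omega(s_x)\le1$. Then $|\Psi|\le2$ and
$$B(A,P)\le81C^2\,\Omega\,\Psi^2\max_TP(T)^{2k}.$$
There are three cases.

1. Suppose that $P(T)\le1-\eta$ for all $T$. Then the last factor is at most $\eta$ for large $k$.

2. Suppose that $\sum_xp_x\min\{s_x,3\}\ge1+2\eta$. By Chebyshev's inequality, the third block satisfies $\sum_{i\le k}\min\{s_{X_i},3\}\ge(1+\eta)k$, except with probability $9/(4k\eta^2)\le\eta$. This sum is at most $mP(\Gamma)$ unless an input with $s_x<3k$ is repeated, which has probability at most $3k^3/m\le\eta$. Hence $|\Psi|\le5\eta$.

3. Otherwise, some $T$ has $P(T)>1-\eta$, and $\sum_xp_x\min\{s_x,3\}<1+2\eta$. For all $s\ge0$,
$$\tfrac13s\,\omega(s)\le s\min\{s,3\}-2s+1,$$
as one checks separately for $s\le3$ and $s\ge3$. Averaging over $x\in T$ gives $\frac13\sum_{x\in T}p_x\omega(s_x)\le4\eta$. Hence $\Omega\le13\eta$.

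In every case $B\le81\cdot52\,C^2\eta$, which is at most $\varepsilon$ for small $\eta$.

*Uniform bagging fails.* Let $P$ be uniform on $\mathcal X$. With probability at least $1-\binom{m+1}2/(2m^2)\ge\frac12$, the training inputs and the test input $x$ are all distinct. The attacker then plays $z_{x,T}$, where $T$ is the set of training inputs.

With replacement, the bags come from the uniform distribution $Q$ on $T$. It has $Q(\{x\})=0$, $Q(T)=1$ and $Q(\Gamma)\le k/m$, so the bagged prediction is at least $\frac34$. Without replacement, every bag outputs $\psi(0)\ge\frac34$. The label is zero, so in both cases the risk is at least $\frac12\cdot\frac9{16}>\frac14$. ∎
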